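\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ent}{\mathsf H}
\newcommand{\Ca}{\mathsf C}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\title{Compressive Fourier Transform Interferometry\\ at the Shannon Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier Transform Interferometry (FTI) records Fourier coefficients of a spectrum, and each coefficient costs light that damages the specimen. Compressive sensing bounds the number of coefficients that a sparse spectrum requires, but only up to constants and logarithms. It therefore cannot tell which illumination is best. Exact information-theoretic thresholds are known for sensing matrices with independent entries. We prove that subsampled Fourier matrices attain them. For $K$ equal lines placed at random among $N$, with $K\to\infty$ and $K=o(N)$, the threshold is $2K\log(N/K)/\log(1+s)$ random samples of signal-to-noise ratio $s$. Above it almost every line is recovered, and below it no estimator improves on zero. More generally, we compute the conditional entropy and the minimal mean squared error of variable density sampling for signals that are sparse in finitely many levels of a bounded orthonormal system, including Fourier--Haar. The least light exposure of FTI, over all non-adaptive illuminations and all decoders, is then the value of an explicit linear program. For equal lines under detector noise, every lit sample should have a signal-to-noise ratio of $5.9$\,dB. The proof splits each competing spectrum into a part of negligible entropy and a part whose interferogram behaves like independent Gaussian noise.
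\end{abstract}

\section{Introduction}

An FTI imager measures a hyperspectral volume through a Michelson interferometer. For each pixel and each Optical Path Difference (OPD), it returns one cosine coefficient of the local spectrum. In fluorescence microscopy the scarce resource is light, since the dyes bleach as they are illuminated.

Moshtaghpour, Jacques, Cambareri, Antoine and Roblin~\cite{MJ} proposed to light only a random set of samples, drawn by Variable Density Sampling (VDS). They asked how far the exposure can be reduced at a fixed spectral resolution, and how a fixed exposure should be shared among pixels and OPDs. Their answers are sufficient conditions derived from the restricted isometry property. Such conditions do not locate the minimal exposure, and the density that optimizes them need not be the best one.

There is a natural candidate for the exact answer. A set of $K$ positions among $N$ carries about $K\log(N/K)$ nats, and a sample with Signal-to-Noise Ratio (SNR) $s$ conveys at most $\frac12\log(1+s)$ nats. Gaussian matrices meet the resulting bound, because signals with disjoint supports then have independent measurements. This fails in FTI, where a whole row is determined by one frequency. For instance, a spectrum and its translate have Fourier transforms of equal modulus. Proving that most pairs of spectra are nearly independent is not enough, since the exceptional pairs are numerous on the exponential scale of the union bound. The task of this paper is to account for them.

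\subsection{Contributions}

\noindent\emph{(i) Fourier sampling attains capacity.} Thm.~\ref{thm:ent} gives the conditional entropy of a random sparse signal under VDS, to leading order. It equals the elementary lower bound that holds for every sampling pattern. Thm.~\ref{thm:mmse} deduces the minimal error. For the cosine transform and for every Hadamard matrix, this yields an all-or-nothing transition at
\[
M^*=\frac{2K\log(N/K)}{\log(1+s)}
\]
samples, for every fixed $s>0$ and throughout the range $K\to\infty$, $K=o(N)$ (Cor.~\ref{cor:aon}).
\medskip

\noindent\emph{(ii) Minimal light exposure.} Thm.~\ref{thm:light} answers both questions of~\cite{MJ}, with sharp constants, for volumes that are sparse in the Dirac basis or at finitely many Haar scales. The best allocation over pixels, OPDs and intensities solves a linear program.
\medskip

\noindent\emph{(iii) A substitute for independence.} Prop.~\ref{prop:cont} shows that a sparse vector with a non-Gaussian interferogram is partly predictable, under a mild regularity condition. An arbitrarily small fraction of its support confines a fixed fraction of the rest to $O(K)$ positions.
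\medskip

These are asymptotic results about information. The decoders are exhaustive, the amplitudes take finitely many values, and recovery means that all but $o(K)$ entries are correct.

\subsection{Related works}

For bounded orthonormal systems, $O(K\log N)$ random samples recover a fixed sparse vector~\cite{CP}. For flat unitary matrices, $O(K\log K\log(N/K))$ samples give the restricted isometry property~\cite{BIK}. VDS extends such bounds to coherent pairs of bases~\cite{KW,AHPR}. The densities in~\cite{MJ,MJ2,ABB,Ru} are all chosen from upper bounds on the sample complexity.

Sharp constants have been obtained for matrices with independent entries. Jin, Kim and Rao~\cite{JKR} related support recovery to the multiple-access channel, and Scarlett and Cevher~\cite{SC} developed the threshold decoder that we adapt. The all-or-nothing transition for Gaussian matrices is due to Reeves, Xu and Zadik~\cite{RXZ}. Its version with several amplitudes is due to Luneau, Barbier and Macris~\cite{LBM}. These are the closest results to ours. Similarly, sparse superposition codes reach capacity with Gaussian or Bernoulli dictionaries~\cite{JB,TKT}, although implementations use fast transforms~\cite{VTB}.

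At linear sparsity, Tulino \emph{et al.}~\cite{TCVS} predicted the limits of unitary sensing by the replica method. Li \emph{et al.}~\cite{LFSW} proved such formulas for rotationally invariant matrices under a high-temperature condition. Dudeja, Sen and Lu~\cite{DSL} proved universality over structured matrices for convex estimators. We know of no earlier proof of the threshold $M^*$ for a subsampled Fourier or Hadamard matrix.

Sensing under a fixed dose or energy has been studied through Fisher information~\cite{VdB}, minimax rates~\cite{JRW}, and state evolution~\cite{LDE}. Our exposure formula is a capacity per unit cost in the sense of Verd\'u~\cite{Ve}. The proof uses Tikhomirov's form of Stein's method~\cite{Ti}. The idea of describing a set by a small fingerprint and a container comes from~\cite{BMS,ST}, although we use no theorem from these works.

\subsection{Paper Organization}

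Sec.~\ref{sec:prelim} introduces the model and the lower bound. Sec.~\ref{sec:gauss} studies the interferograms of sparse vectors. Sec.~\ref{sec:vds} establishes the limits of VDS, and Sec.~\ref{sec:light} applies them to FTI. The longer proofs are in the appendices.

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$. Logarithms are natural, $\Ent$ and $\mathsf I$ denote entropy and mutual information, and $\|\cdot\|$ is the Euclidean norm. The centered Gaussian density of variance $v$ is $g_v$, and $G$ is an independent standard Gaussian variable. Limits are taken as $N\to\infty$. Constants in $O(\cdot)$ may depend on the fixed parameters of the model.

\section{Preliminaries on Sparse Sensing}\label{sec:prelim}

\subsection{Sparse Model and Sensing Model}

Let $\Xi$ be a finite set of sample locations with a probability mass function (pmf) $\lambda$, and put $\av f=\sum_\xi\lambda(\xi)f(\xi)$. Let $\phi_1,\dots,\phi_N:\Xi\to\R$ be orthonormal for $\lambda$. For example, an orthogonal matrix $U$ gives $\phi_j(\xi)=U_{\xi j}/\sqrt{\lambda(\xi)}$.

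The nonzero entries of the signal fall into a fixed number $L$ of \emph{classes}. Class $c$ has a set of positions $J_c\subset[N]$, such as a wavelet scale, a fixed amplitude $a_c\ne0$, and an expected size $K_c$. Classes whose position sets intersect have different amplitudes. The entries of $x\in\R^N$ are independent, with
\[
\Pb[x_j=a_c]=\rho_c:=K_c/|J_c|\qquad(j\in J_c),
\]
and $x_j=0$ with the remaining probability. For $T\subset[L]$, the vector $x_T$ keeps only the entries whose class lies in $T$. We set
\[
K=\sum_cK_c,\qquad \rho=\sum_c\rho_c,\qquad H_T=\sum_{c\in T}K_c\log\frac1{\rho_c},\qquad H=H_{[L]},\qquad \kappa_c=\frac1{|J_c|}\sum_{j\in J_c}\phi_j^2 .
\]
Throughout, we assume the following for some fixed $B\ge1$.
\begin{itemize}
\item[(A1)] $K\to\infty$ and $\rho\to0$. Moreover, $K_c\ge K/B$ and $H_{\{c\}}\ge H/B$ for all $c$.
\item[(A2)] $|a_c|\le B$ and $|\phi_j|\le B$ for all $c$ and all $j\in J_c$.
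\item[(A3)] $\big\langle\big|\sum_{j\in A}(\phi_j^2-\kappa_c)\big|\big\rangle\le B\sqrt{|A|}$ for all $c$ and all $A\subset J_c$.
\end{itemize}
Condition (A3) says that the functions of one class share the energy profile $\kappa_c$. It is trivial for Hadamard matrices, and Prop.~\ref{prop:fti} verifies it for FTI. By (A1),
\begin{equation}\label{eq:rho}
K=o(H),\qquad \frac H{BK}\le\log\frac1{\rho_c}\le\frac{BH}K .
\end{equation}

The \emph{interferogram} of $u\in\R^N$ is $X_u=K^{-1/2}\sum_ju_j\phi_j$, so that $\av{X_u^2}=\|u\|^2/K$. A sampling pattern is a list of locations $\xi_m$ and SNRs $s_m\ge0$, with repetitions allowed. It produces
\begin{equation}\label{eq:obs}
y_m=\sqrt{s_m}\,X_x(\xi_m)+z_m,\qquad m\in[M],
\end{equation}
where the $z_m$ are independent standard Gaussian variables. We write $Y_M=(\xi_m,s_m,y_m)_{m\le M}$ and $\mmse=\E\|x-\E[x\mid Y_M]\|^2$. The power of the classes in $T$ is described by
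\[
v_T=\sum_{c\in T}\frac{K_c}K\,a_c^2\,\kappa_c .
\]

\subsection{A Lower Bound for Every Sampling Pattern}

The next statement is the usual multiple-access converse.

\begin{proposition}\label{prop:conv}
For every fixed pattern and every $T\subset[L]$,
\begin{equation}\label{eq:conv}
\Ent(x\mid Y_M)\ \ge\ \Ent(x\mid x_{T^c},Y_M)\ \ge\ H_T-\sum_{m=1}^M\tfrac12\log\big(1+s_mv_T(\xi_m)\big)-O(K).
\end{equation}
Moreover, $\mmse=o(K)$ implies $\Ent(x\mid Y_M)=o(H)$.
\end{proposition}

\begin{proof}
Summing over coordinates gives $\Ent(x\mid x_{T^c})=H_T+O(K)$. Given $x_{T^c}$, the entries of $x$ remain independent, and the conditional variance of $X_x(\xi)$ has mean at most $v_T(\xi)$. Gaussian laws maximize entropy at a given variance. Hence, by Jensen's inequality, sample $m$ adds at most $\frac12\log(1+s_mv_T(\xi_m))$ to $\mathsf I(x;Y_M\mid x_{T^c})$. This proves~\eqref{eq:conv}.

If $\mmse=o(K)$, rounding the posterior mean leaves $\epsilon K$ wrong entries on average, with $\epsilon\to0$. Let $N'=|\bigcup_cJ_c|$. Fano's inequality in each coordinate and concavity give $\Ent(x\mid Y_M)\le\epsilon K\log(eLN'/(\epsilon K))$. This is $o(H)$, since $N'/K\le Le^{BH/K}$ by~\eqref{eq:rho}.
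\end{proof}

\section{Gaussian Behavior of Sparse Interferograms}\label{sec:gauss}

In this section a vector $r$ is fixed and the location $\xi$ is random. We ask when $X_r(\xi)$ resembles a Gaussian variable that is independent of given functions of $\xi$.

\subsection{Regular Vectors}

A vector $u$ is \emph{admissible} if each nonzero entry $u_j$ equals $a_c$ for a class with $j\in J_c$. Its \emph{count} $n(u)=(n_c)_{c\le L}$ lists the number of entries in each class. Since $\binom{|J_c|}{n_c}\le\rho_c^{-n_c}K_c^{n_c}/n_c!$,
\begin{equation}\label{eq:count}
\#\{u:n(u)=n\}\le\exp\Big(\sum_cn_c\log\frac1{\rho_c}+K\Big).
\end{equation}
We put $v_n=\sum_c(n_c/K)a_c^2\kappa_c$. A \emph{part} of $u$ is a vector obtained by setting some entries of $u$ to zero.

\begin{definition}
Let $\eta=(\sqrt\rho+K^{-1/8})^{1/2}$. An admissible vector $u$ is \emph{regular} if $n_c(u)\le(1+\eta)K_c$ for all $c$, and
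\begin{equation}\label{eq:reg}
\sum_{j\ne k\in\supp u}|\av{h\phi_j\phi_k}|^2\le\eta K\qquad\text{for all }h:\Xi\to\mathbb C\text{ with }|h|\le1 .
\end{equation}
\end{definition}

For Fourier characters,~\eqref{eq:reg} excludes supports in which one nonzero difference occurs a number of times proportional to $K$. Parts of regular vectors are regular. For large $N$, a regular vector has at most $2K$ nonzero entries, so there are at most $(2K+1)^L$ possible counts.

\begin{proposition}\label{prop:reg}
The signal $x$ is regular with probability $1-O(\eta)$.
\end{proposition}

The proof is in App.~\ref{app:reg}.

\subsection{Containers}

A \emph{$\Gamma$-test} is a function $\Psi:\Xi\times\R\to[-\Gamma,\Gamma]$ that is $\Gamma$-Lipschitz in its second argument. Its dependence on $\xi$ is arbitrary. The \emph{discrepancy} of an admissible vector $r$ is
\[
\Delta(\Psi,r)=\Big|\sum_\xi\lambda(\xi)\Big[\Psi\big(\xi,X_r(\xi)\big)-\E\,\Psi\Big(\xi,\sqrt{v_{n(r)}(\xi)}\,G\Big)\Big]\Big| .
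\]

\begin{proposition}[Containers]\label{prop:cont}
For all $\delta,\Gamma>0$ there is $\alpha>0$ such that, for every $\epsilon>0$, there are $D$ and $N_0$ with the following property. Let $N\ge N_0$, let $\Psi$ be a $\Gamma$-test, and let $n$ be a count. There is a family $\mathcal C(\Psi,n)$ of at most $e^{\epsilon H}$ subsets of $[N]$, each of size at most $DK$, such that every regular $r$ with $n(r)=n$ and $\Delta(\Psi,r)>\delta$ satisfies
\[
|C\cap\supp r|\ge\alpha K\qquad\text{for some }C\in\mathcal C(\Psi,n).
\]
\end{proposition}

This is the main step, and it is proved in App.~\ref{app:cont}. It matters that $\alpha$ does not depend on $\epsilon$. We draw two consequences, one for the true signal and one for its competitors.

\begin{lem}\label{lem:true}
Fix $\delta,\Gamma>0$, and let a deterministic $\Gamma$-test $\Psi_n$ be given for each count $n$. With probability tending to one, $x$ is regular and every part $r$ of $x$ satisfies $\Delta(\Psi_{n(r)},r)\le\delta$.
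\end{lem}

\begin{proof}
Apply Prop.~\ref{prop:cont} with $\epsilon=\alpha/(2B)$. If $x$ is regular and some part violates the bound, then $\supp x$ has at least $\alpha K$ points in one of at most $(2K+1)^Le^{\epsilon H}$ deterministic sets of size at most $DK$. For one such set, this has probability at most $2^{DK}\rho^{\alpha K}\le e^{-\alpha H/B+O(K)}$, by~\eqref{eq:rho}. A union bound and Prop.~\ref{prop:reg} conclude the proof.
\end{proof}

\begin{lem}[Splitting]\label{lem:split}
Fix $\delta,\Gamma>0$ and let $N$ be large. Let a $\Gamma$-test $\Psi_{u',n}$ be given for each admissible $u'$ and each count $n$. There is a set $\mathcal P$ of at most $e^{\delta H}$ vectors such that every regular $u$ has a part $r$ with
\[
u':=u-r\in\mathcal P,\qquad \Delta(\Psi_{u',n(r)},r)\le\delta .
\]
The required size of $N$ does not depend on the tests.
\end{lem}

\begin{proof}
Apply Prop.~\ref{prop:cont} with $\epsilon=\alpha\delta/5$. Start from $u'=0$ and $r=u$. As long as $\Delta(\Psi_{u',n(r)},r)>\delta$, choose $C\in\mathcal C(\Psi_{u',n(r)},n(r))$ with $|C\cap\supp r|\ge\alpha K$, and move the entries of $r$ on $C$ to $u'$. This stops after at most $2/\alpha$ rounds.

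Given $u'$, its successor is determined by a count, a container, and the values moved. There are thus at most $(2K+1)^Le^{\epsilon H}(L+1)^{DK}\le e^{2\epsilon H}$ successors. The number of possible final vectors is at most $(1+2/\alpha)e^{4\epsilon H/\alpha}\le e^{\delta H}$.
\end{proof}

\section{Variable Density Sampling at Capacity}\label{sec:vds}

\subsection{Acquisition Strategy}

The pairs $(\xi_m,s_m)$ are now independent copies of a pair $(\xi,s)$, and they are independent of $x$. Let $p$ be the pmf of $\xi$. We assume
\begin{equation}\label{eq:vds}
p\le B\lambda,\qquad s\le B,\qquad H/B\le M\le BH .
\end{equation}
The SNR may depend on the location. For a set of classes $T$ and for a count $n$, define
\[
\Ca(T)=\E\,\tfrac12\log\big(1+s\,v_T(\xi)\big),\qquad \Ca(n)=\E\,\tfrac12\log\big(1+s\,v_n(\xi)\big).
\]

\subsection{Reconstruction Method and Guarantee}

Fix $\delta\in(0,1)$. For $0\le s\le B$ and $0\le v\le2B^4$, consider the truncated likelihood ratio
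\[
\Lambda(y,b,s,v)=\delta+\mathbf 1_{\{|y|\le y_0\}}\,\frac{g_1(y-\sqrt s\,b)}{g_{1+sv}(y)} .
\]
We choose $y_0$, depending only on $\delta$ and $B$, so that for all these $s,v$ and all $y$,
\begin{equation}\label{eq:ratio}
\E\,\Lambda(y,\sqrt vG,s,v)\le1+\delta,\qquad
\E\log\Lambda(\sqrt{sv}\,G+z,\sqrt vG,s,v)\ge\tfrac12\log(1+sv)-\delta,
\end{equation}
where $z$ is standard Gaussian. The first inequality holds for any $y_0$, because $\E g_1(y-\sqrt{sv}G)=g_{1+sv}(y)$. The second holds for large $y_0$, because the logarithm of the untruncated ratio has mean $\frac12\log(1+sv)$ and a bounded second moment. Both $\Lambda$ and $\log\Lambda$ are bounded and Lipschitz in $b$, with constants depending only on $\delta$ and $B$.

The decoder outputs the list $\mathcal L$ of all regular vectors $u$ such that every part $r$ of $u$ satisfies
\begin{equation}\label{eq:list}
\frac1M\sum_{m=1}^M\log\Lambda\Big(y_m-\sqrt{s_m}X_{u-r}(\xi_m),\,X_r(\xi_m),\,s_m,\,v_{n(r)}(\xi_m)\Big)\ \ge\ \Ca(n(r))-3\delta .
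\end{equation}

\begin{proposition}\label{prop:list}
Under~\eqref{eq:vds}, $\Pb[x\in\mathcal L]\to1$ and
\[
\log\E|\mathcal L|\le\max_{T\subset[L]}\{H_T-M\Ca(T)\}+6B\delta H+o(H).
\]
\end{proposition}

\begin{proof}
\emph{The true signal.} Define
\[
\Psi_n(\xi,b)=\frac{p(\xi)}{\lambda(\xi)}\,\E\big[\log\Lambda(\sqrt s\,b+z,b,s,v_n(\xi))\,\big|\,\xi\big].
\]
The expectation over $z$ equals $\int g_1(y-\sqrt sb)\log\Lambda(y,b,s,v_n)\,dy$, which is bounded and Lipschitz in $b$. So the $\Psi_n$ are $\Gamma$-tests for some $\Gamma=\Gamma(\delta,B)$.

Condition on an $x$ that satisfies the conclusion of Lem.~\ref{lem:true}, and take $u=x$. For each part $r$, the terms in~\eqref{eq:list} are independent and bounded. Their mean is $\sum_\xi\lambda(\xi)\Psi_{n(r)}(\xi,X_r(\xi))$, which is at least $\Ca(n(r))-2\delta$ by~\eqref{eq:ratio}. By Hoeffding's inequality,~\eqref{eq:list} fails with probability at most $e^{-c_0M}$, where $c_0=c_0(\delta,B)>0$. There are at most $2^{2K}$ parts, and $K=o(M)$. Hence $\Pb[x\in\mathcal L]\to1$.

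\emph{The competitors.} Condition on any $x$ and define
\[
\Psi_{u',n}(\xi,b)=\frac{p(\xi)}{\lambda(\xi)}\,\E\big[\Lambda(\sqrt s\,X_{x-u'}(\xi)+z,b,s,v_n(\xi))\,\big|\,\xi\big].
\]
These are again $\Gamma$-tests. Lem.~\ref{lem:split} splits every regular $u$ as $u'+r$ with $u'\in\mathcal P$. The splitting depends on $x$, but not on the samples. For this part $r$, each factor $\Lambda$ in~\eqref{eq:list} has mean
\[
\sum_\xi\lambda(\xi)\Psi_{u',n(r)}(\xi,X_r(\xi))\le1+2\delta,
\]
by~\eqref{eq:ratio}. Markov's inequality for the product of the $M$ factors gives
\[
\Pb[u\in\mathcal L\mid x]\le\exp\big(-M\Ca(n(r))+5\delta M\big).
\]
Summing over $u'$ and $r$ with~\eqref{eq:count}, we obtain
\[
\log\E\big[|\mathcal L|\,\big|\,x\big]\le\max_n\Big\{\sum_cn_c\log\frac1{\rho_c}-M\Ca(n)\Big\}+\delta H+5\delta M+O(K),
\]
where $0\le n_c\le(1+\eta)K_c$. The expression in braces is convex in $n$, so it is largest at a vertex of this box. At the vertex indexed by $T$, it is at most $H_T-M\Ca(T)+\eta H$.
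\end{proof}

The list bound meets the converse of Sec.~\ref{sec:prelim}.

\begin{thm}[Conditional entropy]\label{thm:ent}
Under {\rm(A1)--(A3)} and~\eqref{eq:vds},
\[
\Ent(x\mid Y_M)=\max_{T\subset[L]}\big\{H_T-M\,\Ca(T)\big\}+o(H).
\]
\end{thm}

\begin{proof}
The lower bound is~\eqref{eq:conv}, averaged over the pattern. For the upper bound, let $P$ be the pmf of $x$. We first describe whether $x\in\mathcal L$. We then encode $x$ by its index in $\mathcal L$ if it is there, and according to $P$ otherwise. This gives
\[
\Ent(x\mid Y_M)\le\log2+\log(1+\E|\mathcal L|)+\E\big[\mathbf 1_{\{x\notin\mathcal L\}}\log(1/P(x))\big].
\]
We have $\log(1/P(x))\le\sum_cn_c(x)\log(1/\rho_c)+2K$, whose second moment is $O(H^2)$. By Cauchy--Schwarz, the last term is $o(H)$. Apply Prop.~\ref{prop:list} and let $\delta\to0$.
\end{proof}

The maximizing set $T$ determines what is recovered: the classes outside $T$ are found, and those in $T$ are lost.

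\begin{thm}[Minimal error]\label{thm:mmse}
Assume in addition that $p\ge\lambda/B$ and $s\ge1/B$. Suppose that, for a fixed $\epsilon>0$ and a set $T$,
\[
H_T-M\Ca(T)\ge H_{T'}-M\Ca(T')+\epsilon H\qquad\text{for all }T'\ne T .
\]
Then $\E\|\E[x\mid Y_M]-x_{T^c}\|^2=o(K)$. In particular,
\[
\mmse=\sum_{c\in T}K_ca_c^2+o(K).
\]
\end{thm}

The proof is in App.~\ref{app:mmse}.

\begin{cor}[All or nothing]\label{cor:aon}
Let $U$ be the orthonormal DCT-II matrix or any normalized Hadamard matrix. Let $x$ have independent Bernoulli$(K/N)$ entries, with $K\to\infty$ and $K=o(N)$. Fix $s,\epsilon>0$, and observe $\sqrt{sN/K}\,(Ux)_{\xi_m}+z_m$ at $M$ independent uniform locations. Then
\[
\frac{\mmse}K\to\begin{cases}0&\text{if }M\ge(1+\epsilon)M^*,\\ 1&\text{if }M\le(1-\epsilon)M^*,\end{cases}
\qquad M^*=\frac{2K\log(N/K)}{\log(1+s)} .
\]
\end{cor}

\begin{proof}
Take $L=1$, $J_1=[N]$ and $p=\lambda$ uniform, so that $\kappa_1=1$. For the cosine transform, the assumptions are checked in Prop.~\ref{prop:fti}. Thm.~\ref{thm:mmse} applies near $(1\pm\epsilon)M^*$, with $T=\emptyset$ and $T=\{1\}$ respectively. The error is monotone in $M$.
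\end{proof}

\section{Constrained-Exposure Coding}\label{sec:light}

\subsection{Acquisition Model in FTI}

Consider a fixed number $N_{\rm p}$ of pixels and $N_\xi$ wavenumbers, where $N_\xi\to\infty$ is a power of two, and put $N=N_{\rm p}N_\xi$. The volume $\mathcal X(q,\nu)$ has coefficients $x$ in a tensor product basis. The spatial factor is any fixed orthonormal basis, such as the 2D Haar basis. The spectral factor is the Dirac basis or the Haar basis.

The positions of class $c$ are the products of one spatial basis vector $\chi_c$ with all spectral basis vectors of a fixed width $d_c$. Here $d_c=1$ for Dirac and $d_c\in\{2,4,\dots\}$ for Haar. We take $K_c=f_cK$ with fixed proportions $f_c>0$, where $K\to\infty$ and $K=o(N)$.

With $\lambda$ uniform, the normalized interferogram at pixel $q$ and OPD index $0\le l<N_\xi$ is
\[
X_x(q,l)=\sqrt{\frac{N_{\rm p}(2-\mathbf 1_{\{l=0\}})}{K}}\ \sum_{\nu=0}^{N_\xi-1}\mathcal X(q,\nu)\cos\big(\omega_l(\nu+\tfrac12)\big),\qquad\omega_l=\frac{\pi l}{N_\xi}.
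\]
Lighting this sample with exposure $w>0$ returns $wX_x(q,l)$ plus Gaussian noise of variance $\sigma^2+\beta w$. The constants $\sigma,\beta\ge0$ are fixed in these units and are not both zero. The case $\beta=0$ is the detector noise model of~\cite{MJ}. The term $\beta w$ is the Gaussian approximation of the photon noise caused by the mean intensity. This is~\eqref{eq:obs} with SNR
\[
s(w)=\frac{w^2}{\sigma^2+\beta w}.
\]
An \emph{illumination} is a list $(q_m,l_m,w_m)$ fixed before the acquisition. Its total exposure is $\sum_mw_m$.

The profiles of the spectral basis vectors are the continuous functions on $[0,\pi]$ given by
\[
\tau_1(\omega)=1,\qquad\tau_d(\omega)=\frac{4\sin^4(d\omega/4)}{d\,\sin^2(\omega/2)}\quad(d\ge2).
\]

\begin{proposition}\label{prop:fti}
This model satisfies {\rm(A1)--(A3)}. Except at a bounded number of locations,
\[
v_T(q,l)=\bar v_T(q,\omega_l),\qquad\text{where}\quad\bar v_T(q,\omega):=N_{\rm p}\sum_{c\in T}f_c\,a_c^2\,\chi_c(q)^2\,\tau_{d_c}(\omega).
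\]
\end{proposition}

The proof is in App.~\ref{app:fti}.

\subsection{Minimal Light Exposure}

Let $\mu$ range over the nonnegative measures on triples $(q,\omega,w)\in[N_{\rm p}]\times[0,\pi]\times(0,\infty)$. Define
\begin{equation}\label{eq:lp}
e^*=\inf_\mu\Big\{\int w\,d\mu\ :\ \int\tfrac12\log\big(1+s(w)\,\bar v_T(q,\omega)\big)\,d\mu\ge\sum_{c\in T}f_c\ \text{ for all }T\subset[L]\Big\}.
\end{equation}

\begin{thm}[Minimal exposure]\label{thm:light}
Fix $\epsilon>0$.
\begin{itemize}
\item[(i)] Every sequence of illuminations with total exposure at most $(e^*-\epsilon)K\log(N/K)$ has $\liminf\mmse/K>0$.
\item[(ii)] Some sequence of illuminations with total exposure at most $(e^*+\epsilon)K\log(N/K)$ has $\mmse/K\to0$. It is obtained by VDS from a near-minimizer of~\eqref{eq:lp}.
\end{itemize}
\end{thm}

\begin{proof}
Put $\bar H=K\log(N/K)$, so that $H_T/\bar H\to\sum_{c\in T}f_c$.

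(i) Suppose that $\mmse=o(K)$ along a subsequence. Repeated samples at one location are equivalent to a single sample whose SNR is the sum of theirs. We merge the samples at each exceptional location of Prop.~\ref{prop:fti}. Since $s(\cdot)$ is superadditive, these locations contribute only $O(\log\bar H)$ to the sum in~\eqref{eq:conv}. Let $\mu$ give mass $1/\bar H$ to the triple $(q_m,\omega_{l_m},w_m)$ of each remaining sample. By Prop.~\ref{prop:conv}, $\mu$ satisfies the constraints of~\eqref{eq:lp} up to $o(1)$. Hence $(1+o(1))\mu$ is feasible. Its cost is at most $e^*-\epsilon+o(1)$, a contradiction.

(ii) Take a feasible $\mu$ of cost less than $e^*+\epsilon/2$. Multiplying it by a factor slightly above one makes all constraints with $T\ne\emptyset$ strict. We then restrict $w$ to a large compact subset of $(0,\infty)$, which makes the total mass $|\mu|$ finite. We spread $\omega$ uniformly within the cells of a fine partition of $[0,\pi]$. Finally, we add a small multiple of the uniform measure in $(q,\omega)$, with $w=1$. By monotone convergence and continuity, the constraints remain strict and the cost remains below $e^*+\epsilon$.

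Draw $M=\lceil|\mu|\bar H\rceil$ independent triples from $\mu/|\mu|$, and set $l=\lfloor N_\xi\omega/\pi\rfloor$. Both $p/\lambda$ and $s$ are bounded above and away from zero. For some $\epsilon'>0$ and large $N$, we have $M\Ca(T)\ge H_T+\epsilon'H$ for all $T\ne\emptyset$. Thm.~\ref{thm:mmse}, with maximizer $\emptyset$, gives $\mmse=o(K)$ on average over the illumination. By the law of large numbers, the exposure bound holds with probability tending to one. Some realization therefore has both properties.
\end{proof}

\begin{remark}[Line spectra]
For one pixel and lines of amplitude one, $\bar v=1$ and
\[
e^*=\inf_{w>0}\frac{2w}{\log\big(1+w^2/(\sigma^2+\beta w)\big)} .
\]
If $\beta=0$, the best SNR solves $\log(1+s)=2s/(1+s)$, so $s\approx3.92$, or $5.9$\,dB. One should light about $1.255\,K\log(N/K)$ samples, for a total exposure of about $2.485\,\sigma K\log(N/K)$. In comparison,~\eqref{eq:conv} shows that Nyquist sampling at constant intensity needs at least $(1-o(1))\sigma\sqrt{2NK\log(N/K)}$. If $\sigma=0$, then $e^*=2\beta$, and the optimum is approached by many dim samples.
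\end{remark}

\begin{remark}[Haar sparsity]
With one pixel and one Haar class, the mass of $\mu$ should be placed where $\tau_d$ is largest. In general,~\eqref{eq:lp} involves only $2^L$ nontrivial integrals. By Carath\'eodory's theorem, the infimum is unchanged if $\mu$ has at most $2^L$ atoms. Near-optimal densities can thus be concentrated on a few narrow OPD windows. This differs from the $1/|l|$ law of~\cite{KW,MJ}, which is designed to serve all scales without knowing which are occupied.
\end{remark}

\section{Conclusion}

In the sparse regime, randomly chosen Fourier samples carry as much information as their SNR allows. This determines the sample threshold of VDS and the minimal exposure of FTI, with their constants. We have not shown that the threshold can be reached in polynomial time, and our converse does not cover illuminations that adapt to earlier measurements. Continuous amplitudes, a growing number of wavelet scales, and useful rates of convergence are also left open.

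\appendix

\section{Proof of Prop.~\ref{prop:reg}}\label{app:reg}

By Chebyshev's inequality, the bound on $n_c(x)$ fails with probability at most $1/(\eta^2K_c)=O(\eta)$.

Write $\mathbf 1_{\{x_j\ne0\}}=p_j+\varepsilon_j$, where $p_j=\Pb[x_j\ne0]$. Thus $p_j\le\rho$ and $\sum_jp_j=K$. The functions $b_j(\xi,\xi')=\phi_j(\xi)\phi_j(\xi')$ are orthonormal for $\lambda\otimes\lambda$. Consider the symmetric kernels
\[
W=\frac1K\sum_{j\ne k}(p_j+\varepsilon_j)(p_k+\varepsilon_k)b_jb_k,\qquad W_0=\frac1K\sum_{j\ne k}\varepsilon_j\varepsilon_kb_jb_k,
\]
viewed as operators on $L^2(\lambda)$. For $u=x$, the left-hand side of~\eqref{eq:reg} is $K$ times the quadratic form of $W$ at $h$. It is therefore at most
\[
K\big(\|W-W_0\|_{L^1}+(\tr W_0^4)^{1/4}\big).
\]

Put $Z=K^{-1/2}\sum_j\varepsilon_jb_j$ and $\bar Z=K^{-1/2}\sum_jp_jb_j$. Then $\E\|Z\|_{L^2}^2\le1$ and $\|\bar Z\|_{L^2}^2\le\rho$, while
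\[
W-W_0=2Z\bar Z+\bar Z^2-\frac1K\sum_j(2\varepsilon_jp_j+p_j^2)b_j^2 .
\]
Since $\E|\varepsilon_j|\le2p_j$, we get $\E\|W-W_0\|_{L^1}\le2\sqrt\rho+6\rho$.

Next, with $i$ taken modulo $4$ and $j_i\ne k_i$,
\[
\tr W_0^4=K^{-4}\sum_{j_1,k_1,\dots,j_4,k_4}\ \prod_{i=1}^4\varepsilon_{j_i}\varepsilon_{k_i}\av{\phi_{j_i}\phi_{k_i}\phi_{j_{i+1}}\phi_{k_{i+1}}} .
\]
The mean of the product of the $\varepsilon$'s vanishes unless every index occurs at least twice. In that case its modulus is at most the product of the $p_j$ over the distinct indices. Terms with at most three distinct indices thus contribute $O(K^3)$ to the sum.

If there are four distinct indices, two consecutive pairs $\{j_i,k_i\}$ differ. Some index $j$ then occurs exactly once in one of the four averages. That average has the form $\av{\phi_jg}$, where $|g|\le B^3$ and $g$ does not depend on $j$. We bound the other averages by $B^4$. Cauchy--Schwarz and Bessel's inequality give $\sum_jp_j|\av{\phi_jg}|\le B^3\sqrt K$, so these terms contribute $O(K^{7/2})$.

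Hence $\E\tr W_0^4=O(K^{-1/2})$. The supremum over $h$ of the left-hand side of~\eqref{eq:reg} has mean $O(\eta^2K)$, and Markov's inequality ends the proof. \qed

\section{Proof of Prop.~\ref{prop:cont}}\label{app:cont}

Let $r$ be regular, with $n(r)=n$ and $\Delta(\Psi,r)>\delta$. Put
\[
R=\supp r,\qquad v=v_n,\qquad\zeta_j=K^{-1/2}r_j\phi_j,\qquad V=\sum_{j\in R}\zeta_j^2,
\]
so that $X_r=\sum_{j\in R}\zeta_j$. For large $N$, (A2) and (A3) give
\begin{equation}\label{eq:basic}
|R|\le2K,\quad|\zeta_j|\le\frac{B^2}{\sqrt K},\quad V,v\le2B^4,\quad\av{X_r^2}=\av v\le2B^2,\quad\av{|V-v|}=O(K^{-1/2}).
\end{equation}
In Steps 1 and 2, all constants depend only on $\delta,\Gamma,B,L$.

\paragraph{Step 1: Reduction to Stein's equation.}
Choose $b_0$ with $4\Gamma B^2/b_0^2\le\delta/8$. Extend the restriction of $\Psi(\xi,\cdot)$ to $[-b_0,b_0]$ by reflection to a $4b_0$-periodic function. This extension is bounded by $\Gamma$ and is $\Gamma$-Lipschitz. It is therefore uniformly within $\delta/8$ of its Fej\'er mean
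\[
\sum_{|k|\le k_0}h_k(\xi)e^{i\theta_kb},\qquad|h_k|\le\Gamma,\quad\theta_k=\frac{\pi k}{2b_0},
\]
for a constant $k_0$. By Chebyshev's inequality and~\eqref{eq:basic}, replacing $\Psi$ by this mean changes each of the two terms of the discrepancy by at most $\delta/4$. So for some $k$, with $\theta=\theta_k$,
\[
\big|\av{h_k\,(e^{i\theta X_r}-e^{-\theta^2v/2})}\big|\ge\frac\delta{4k_0+2}.
\]
We now use the identity
\[
e^{i\theta X_r}-e^{-\theta^2v/2}=\int_0^\theta e^{-(\theta^2-t^2)v/2}\,(iX_r+tv)\,e^{itX_r}\,dt .
\]
After multiplication by $h_k$ and averaging, the integrand is Lipschitz in $t$ with a bounded constant, by~\eqref{eq:basic}. Hence there is a constant $\delta_1>0$, and a point $t$ in a fixed finite grid between $0$ and $\theta$, such that
\begin{equation}\label{eq:stein}
\big|\av{f\,(iX_r+tv)e^{itX_r}}\big|\ge\delta_1,\qquad f:=\Gamma^{-1}h_ke^{-(\theta^2-t^2)v/2}.
\end{equation}
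Here $|f|\le1$. The pair $(f,t)$ belongs to a set $\mathcal F$ of bounded size that is determined by $\Psi$ and $n$.

\paragraph{Step 2: Many leave-one-out coefficients are large.}
For $j\in R$, define
\[
\gamma_j=\av{\phi_j\,f\,e^{it(X_r-\zeta_j)}} .
\]
We have $\zeta_je^{it(X_r-\zeta_j)}=(\zeta_j-it\zeta_j^2)e^{itX_r}+O(K^{-3/2})$. Summing over $j$ gives
\[
\frac i{\sqrt K}\sum_{j\in R}r_j\gamma_j=\av{f\,(iX_r+tV)e^{itX_r}}+O(K^{-1/2}).
\]
By~\eqref{eq:basic} and~\eqref{eq:stein}, $\sum_j|\gamma_j|\ge\delta_2\sqrt K$ for large $N$, where $\delta_2=\delta_1/(2B)$.

On the other hand, $\gamma_j=\av{\phi_jfe^{itX_r}}+O(K^{-1/2})$, so Bessel's inequality gives $\sum_j|\gamma_j|^2\le C_1$ for a constant $C_1$. The indices with $|\gamma_j|<\delta_2/(4\sqrt K)$ contribute at most $\delta_2\sqrt K/2$ to $\sum_j|\gamma_j|$. Cauchy--Schwarz then yields
\begin{equation}\label{eq:many}
\#\Big\{j\in R:|\gamma_j|\ge\frac{\delta_2}{4\sqrt K}\Big\}\ge3\alpha K,\qquad\alpha:=\min\Big\{1,\frac{\delta_2^2}{12C_1}\Big\}.
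\end{equation}

\paragraph{Step 3: A small fingerprint predicts these coefficients.}
Let $\vartheta=\min\{\alpha/8,\epsilon/(16B)\}$ and $t'=t/\vartheta$. From now on, constants may also depend on $\vartheta$. For $A\subset R$, define
\[
F_A=f\exp\Big(it'\sum_{k\in A}\zeta_k+\frac{(1-\vartheta)t^2}{2\vartheta}\,v\Big),\qquad\hat\gamma_j(A)=\av{\phi_jF_{A\setminus\{j\}}} .
\]
There is a constant $C_2$ with $|F_A|\le C_2$. Let $A$ contain each element of $R$ independently with probability $\vartheta$. We claim that
\begin{equation}\label{eq:finger}
\E_A\sum_{j\in R}|\hat\gamma_j(A)-\gamma_j|^2=O(\eta+K^{-1/2}).
\end{equation}

We first bound the bias. A Taylor expansion gives
\[
m_k:=1-\vartheta+\vartheta e^{it'\zeta_k}=\exp\Big(it\zeta_k-\frac{(1-\vartheta)t^2}{2\vartheta}\zeta_k^2+O(K^{-3/2})\Big).
\]
Taking the product over $k\in R$ shows that $\E_AF_A=fe^{itX_r}+E$, where $E=O(|V-v|+K^{-1/2})$ pointwise. Thus $\av{|E|^2}=O(K^{-1/2})$. Furthermore,
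\[
\E_AF_{A\setminus\{j\}}=m_j^{-1}\,\E_AF_A=(fe^{itX_r}+E)\,e^{-it\zeta_j}+O(K^{-1}).
\]
It follows that
\[
\E_A\hat\gamma_j-\gamma_j=\av{\phi_jE}+O\big(K^{-1/2}\av{|E|}+K^{-1}\big).
\]
By Bessel's inequality, the squared biases sum to $O(K^{-1/2})$.

We next bound the variance. The Efron--Stein inequality gives
\[
\sum_{j\in R}\operatorname{Var}\hat\gamma_j\le\E_A\sum_{j\ne k\in R}\big|\hat\gamma_j(A\triangle\{k\})-\hat\gamma_j(A)\big|^2 .
\]
Fix $A$. For $j\ne k$, with a sign depending only on whether $k\in A$,
\[
\hat\gamma_j(A\triangle\{k\})-\hat\gamma_j(A)=\big\langle F_A\cdot\phi_je^{-it'\zeta_j\mathbf 1_{\{j\in A\}}}\cdot(e^{\pm it'\zeta_k}-1)\big\rangle .
\]
The last two factors can be written as
\[
\phi_j+K^{-1/2}\phi'_j\qquad\text{and}\qquad\pm it'r_kK^{-1/2}\phi_k+K^{-1}\phi''_k .
\]
The functions $\phi'_j$ and $\phi''_k$ are uniformly bounded, $\phi_j'$ does not depend on $k$, and $\phi_k''$ does not depend on $j$. The sum of squares is therefore at most a constant times
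\[
\frac1K\sum_{j\ne k}|\av{F_A\phi_j\phi_k}|^2+\frac1{K^2}\sum_{j,k}|\av{F_A\phi_j\phi''_k}|^2+\frac1{K^2}\sum_{j,k}|\av{F_A\phi'_j\phi_k}|^2+\frac1{K^3}\sum_{j,k}|\av{F_A\phi'_j\phi''_k}|^2,
\]
with $j,k\in R$. The first term is at most $C_2^2\eta$, by~\eqref{eq:reg}. The second and third are $O(1/K)$, by Bessel's inequality in $j$ and in $k$ respectively. The fourth is $O(1/K)$ by boundedness. This proves~\eqref{eq:finger}.

\paragraph{Step 4: The containers.}
By Markov's inequality, there is a set $A\subset R$ with $|A|\le8\vartheta K\le\alpha K$ and $\sum_j|\hat\gamma_j(A)-\gamma_j|^2=O(\eta+K^{-1/2})$. For large $N$, at most $\alpha K$ indices then have $|\hat\gamma_j(A)-\gamma_j|>\delta_2/(8\sqrt K)$. Define
\[
C=\Big\{j\in[N]:|\av{\phi_jF_A}|\ge\frac{\delta_2}{8\sqrt K}\Big\}.
\]
For $j\in R\setminus A$ we have $\av{\phi_jF_A}=\hat\gamma_j(A)$. So~\eqref{eq:many} gives $|C\cap R|\ge\alpha K$. By Bessel's inequality, $|C|\le DK$ with $D=64C_2^2/\delta_2^2$.

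Given $\Psi$ and $n$, the set $C$ is determined by $(f,t)\in\mathcal F$ and by the restriction of $r$ to $A$. That restriction is an admissible vector with at most $8\vartheta K$ nonzero entries. By~\eqref{eq:rho} and~\eqref{eq:count}, the number of possible sets $C$ is at most
\[
|\mathcal F|\,(2K+1)^L\exp(8\vartheta BH+K)\le e^{\epsilon H}
\]
for large $N$. All estimates are uniform in $\Psi$, $n$ and $r$. \qed

\section{Proof of Theorem~\ref{thm:mmse}}\label{app:mmse}

Write $u=x_{T^c}$ and $r=x_T$. Let $M_\pm=M\pm\lfloor\epsilon'H\rfloor$, where the constant $\epsilon'>0$ is so small that $M_-\ge H/(2B)$ and $T$ remains the maximizer at $M_\pm$. We have
\[
\Ent(x\mid Y_m)=\Ent(u\mid Y_m)+\Ent(x\mid u,Y_m).
\]
Comparing Thm.~\ref{thm:ent}, with $2B$ in place of $B$, and~\eqref{eq:conv} at $m=M_\pm$ gives
\begin{equation}\label{eq:two}
\Ent(u\mid Y_{M_-})=o(H),\qquad\mathsf I(x;Y_{M_+}\mid u)=M_+\Ca(T)-o(H).
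\end{equation}

Let $(\xi,s,y)$ be a fresh sample and put $I_m=\mathsf I(x;y\mid u,Y_m,\xi,s)$. These increments are nonincreasing in $m$, since conditioning reduces the differential entropy of $y$. They are at most $\Ca(T)$, by the proof of Prop.~\ref{prop:conv}. So~\eqref{eq:two} implies $I_m=\Ca(T)-o(1)$, uniformly for $m\le M$.

Let $Q_u$ be the Gaussian law with mean $\sqrt sX_u(\xi)$ and variance $1+sv_T(\xi)$. Let $D_m$ be the mean Kullback--Leibler divergence of the law of $y$ given $(u,Y_m,\xi,s)$ from $Q_u$. Expanding the Gaussian density gives
\[
D_m=\Ca(T)-I_m+\frac12\,\E\,\frac{s\,(X_r(\xi)^2-v_T(\xi))}{1+sv_T(\xi)} .
\]
For each fixed $\xi$ we have $\E X_r(\xi)^2\le v_T(\xi)+X_{\E r}(\xi)^2$, and $\av{X_{\E r}^2}=O(\rho)$. Hence $D_m=o(1)$, uniformly for $m\le M$.

\paragraph{The classes in $T$ are lost.}
The divergence of any law from a Gaussian law of variance $\varsigma^2$ is at least the squared difference of their means divided by $2\varsigma^2$. We apply this to $D_M$, using $p\ge\lambda/B$, $s\ge1/B$ and orthonormality. This gives $\E\|\E[r\mid u,Y_M]\|^2=o(K)$. By Jensen's inequality, $\E\|\E[r\mid Y_M]\|^2=o(K)$.

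\paragraph{The other classes are found.}
By~\eqref{eq:two} and the chain rule, some $m\in[M_-,M)$ has $\mathsf I(u;y\mid Y_m,\xi,s)=o(1)$. Together with $D_m=o(1)$ and Pinsker's inequality, this shows that $Q_u$ is within $o(1)$, in mean total variation, of the law of $y$ given $(Y_m,\xi,s)$.

Let $\tilde u$ be a conditionally independent copy of $u$ given $Y_m$. The same estimate holds for $Q_{\tilde u}$, so the mean total variation distance between $Q_u$ and $Q_{\tilde u}$ tends to zero. Thus $X_{u-\tilde u}(\xi)\to0$ in probability for $\xi\sim p$, and hence also for $\xi\sim\lambda$.

For each $\xi$, the variable $X_{u-\E u}(\xi)$ is a sum of independent centered terms of size $O(K^{-1/2})$, with bounded total variance. Its fourth moment is therefore bounded, and so is that of $X_{u-\tilde u}(\xi)$. It follows that $\E\|u-\tilde u\|^2=K\,\E\av{X_{u-\tilde u}^2}=o(K)$. Consequently,
\[
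\E\|u-\E[u\mid Y_M]\|^2\le\E\|u-\E[u\mid Y_m]\|^2=\tfrac12\E\|u-\tilde u\|^2=o(K).
\]
The two estimates give $\E\|\E[x\mid Y_M]-u\|^2=o(K)$. Finally, $\E\|r\|^2=\sum_{c\in T}K_ca_c^2$. \qed

\section{Proof of Prop.~\ref{prop:fti}}\label{app:fti}

The $\phi_j$ are orthonormal because the DCT-II matrix is orthogonal. Since $|J_c|=N_\xi/d_c$, we have $\log(1/\rho_c)=\log(N/K)+O(1)$, and (A1) follows.

Fix a class of width $d=d_c$ and index its positions by $0\le k<N_\xi/d$. For $d\ge2$, the Haar vector $\psi_k$ equals $d^{-1/2}$ on the first half of $\{dk,\dots,dk+d-1\}$ and $-d^{-1/2}$ on the second half. Pairing the points symmetrically about the center gives
\[
\sum_\nu\psi_k(\nu)\cos\big(\omega(\nu+\tfrac12)\big)=\frac2{\sqrt d}\,\sin\big(\omega d(k+\tfrac12)\big)\,\frac{\sin^2(d\omega/4)}{\sin(\omega/2)} .
\]
Put $\bar\kappa_c(q,l)=N_{\rm p}\chi_c(q)^2\tau_d(\omega_l)$. For $l\ge1$ we obtain
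\[
\phi_k(q,l)^2=\bar\kappa_c(q,l)\,\big[1\pm\cos\big(\omega_ld(2k+1)\big)\big],
\]
with the sign $+$ for Dirac and $-$ for Haar. At $l=0$ we have $\phi_k^2=\bar\kappa_c$. This proves (A2), and it shows that for every set $A$ of positions,
\[
\Big|\sum_{k\in A}(\phi_k^2-\bar\kappa_c)(q,l)\Big|\le\|\bar\kappa_c\|_\infty\Big|\sum_{k\in A}e^{2\pi ildk/N_\xi}\Big| .
\]
The integers $dk$ are distinct modulo $N_\xi$. The exponential sum therefore has mean square $|A|$ over $l$, and the left-hand side has average $O(\sqrt{|A|})$. The case $A=J_c$ gives $\av{|\kappa_c-\bar\kappa_c|}=O(|J_c|^{-1/2})$, and (A3) follows by the triangle inequality.

For $A=J_c$, the exponential sum vanishes unless $l$ is a multiple of $N_\xi/d$. Hence $\kappa_c=\bar\kappa_c$ outside at most $dN_{\rm p}$ locations. \qed

\end{document}
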